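# Provable Limits of Diversity-Driven Self-Play for Alignment with Tabular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play methods for Reinforcement Learning from Human Feedback (RLHF) often try to learn faster by making the two compared responses more diverse. TANPO uses an exploring second agent, and SADPO compares the most and the least likely of $K$ samples. We determine how much such diversity can help for one prompt with bounded tabular Bradley–Terry rewards and a KL-regularized objective. We assume that no response has more than half of the reference mass, and that the KL coefficient is at most 1 and at most the reward range. For every such reference policy and every $K$, we characterize the minimax regret of algorithms that choose their pair from $K$ samples of the deployed policy. After an explicit burn-in, our bounds match up to a factor that depends only on the reward range.

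For a Zipf reference with exponent $s>2$ and fixed regularization, the minimax regret is $\Theta(\log T+T^{1/s}K^{1/s-1})$, and it is $\Theta(\log T)$ with a free second agent. When their implicit rewards are kept in the reward class, TANPO has regret $\Omega(T^{1/s})$, and SADPO saves at most a logarithmic factor whatever its pool size. The optimal rates are attained by a mirror descent method that compares an ordinary sample with the least likely of a *random* number of samples.

## 1 Introduction

An online RLHF algorithm decides which policy to deploy and which two responses to send for comparison. The paper *Provably Efficient and Practical Self-Play for Better LLM Alignment*, cited as [SP], separates these decisions. Its two-agent algorithm TANPO deploys a DPO policy and compares it with an exploring min-player. Its single-agent algorithm SADPO draws $K$ responses and compares the two with the highest and the lowest reference likelihood. The paper proves $O(\sqrt T)$ regret for the framework behind TANPO under a low eluder coefficient, and attributes the empirical gains of both algorithms to more diverse data.

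Existing theory does not measure this gain. *First*, regret bounds for KL-regularized learning are stated in terms of a dimension or the number of responses (Zhao et al., 2025; Ji et al., 2026). They do not distinguish likely responses from rare ones, which is the distinction that SADPO uses. *Second*, we know of no regret lower bound that depends on the pool size $K$. It is therefore unclear when rejection sampling can replace a second agent.

This leads to our question: *For a given reference policy, how much regret can a second agent or a pool of $K$ candidates save, and do TANPO and SADPO collect these savings?*

**Contributions.** We work with one prompt and bounded tabular rewards, under Assumption 1 below.

1. We give a rate $\Psi_K(T)$, explicit in the reference policy, that lower bounds the regret of every $K$-candidate algorithm. For $K=\infty$ it applies to every way of choosing pairs. One algorithm attains it after a burn-in, up to a factor depending only on the reward range. No logarithm is lost, and the dependence on the KL coefficient is tight.

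2. We show that a second agent has no minimax value if both agents play regularized optimal policies of rewards in the class, as in TANPO. Such algorithms obey the lower bound $\Omega(\Psi_2(T))$ of on-policy sampling, for every reference policy.

3. We show that SADPO's pair rule neglects responses of intermediate likelihood. For Zipf references and fixed regularization, diversity can change the regret exponent, and can even make the regret logarithmic. With implicit rewards in the class, SADPO's rule saves at most a logarithmic factor.

**Related Works.** Appendix A compares these results with earlier work and credits the tools that we use.

## 2 Preliminaries

**RLHF model.** The responses are $\mathcal A=\{1,\dots,A\}$ with $A\le\infty$, and $[m]=\{1,\dots,m\}$. The known reference policy $p=\pi_{\rm ref}$ is sorted so that $p_1\ge p_2\ge\dots>0$. The reward $r$ is an unknown element of $\mathcal R=[0,R_0]^{\mathcal A}$. This class is linear with one-hot features. Querying a pair $(a,b)$ returns a label $y\sim\mathrm{Ber}(\sigma(r(a)-r(b)))$, where $\sigma$ is the sigmoid.

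**Assumption 1.** *The reference satisfies $p_1\le1/2$, and the KL coefficient satisfies $0<\alpha\le\min\{1,R_0\}$.*

This assumption is in force throughout. We write
$$\lambda=e^{R_0/\alpha}\ge e,\qquad \kappa=1/\sigma'(R_0)=(e^{R_0/2}+e^{-R_0/2})^2\ge4 .$$

**Performance metric.** Let $J(\pi)=\mathbb E_\pi r-\alpha\,\mathrm{KL}(\pi\|p)$. Its maximizer is $\pi_r\propto p\,e^{r/\alpha}$, which satisfies $p/\lambda\le\pi_r\le\lambda p$. The game of [SP] has value $V(\pi,\mu)=J(\pi)-J(\mu)$. Its regret for deployed policies $\pi^1,\pi^2,\dots$ is therefore
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V(\pi^*,\mu^*)-V(\pi^t,\dagger)\big]=\alpha\sum_{t=1}^T\mathrm{KL}(\pi^t\|\pi_r).$$

**Query protocols.** In round $t$ the learner deploys $\pi^t$, queries one pair $(a_t,b_t)$ and observes $y_t$. A batch of labels counts as that many rounds.

- A *$K$-candidate algorithm*, for an integer $K\ge2$, draws $K$ independent responses from $\pi^t$ and chooses its pair among them by any rule. The case $K=2$ is *on-policy* sampling. The policy $\pi^t$ is arbitrary and may itself explore.
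- An *unrestricted algorithm*, written $K=\infty$, may query any pair. This includes *two-agent algorithms*, which draw $b_t\sim\pi^t$ and $a_t\sim\mu^t$ independently, for any policy $\mu^t$.

We write $\mathrm{Reg}^*_K(T)$ for the infimum of $\sup_{r\in\mathcal R}\mathbb E\,\mathrm{Regret}(T)$ over the algorithms of each type.

## 3 Theory-Motivated Algorithm

### 3.1 Setup

Let $\tau(m)=\sum_{a>m}p_a$. For $j\ge1$ define
$$M_j=\min\{m:\lambda\tau(m)\le2^{-j}\}.$$
This is the size of the smallest top-probability nucleus that holds a $1-2^{-j}/\lambda$ share of the reference mass. Every $\pi_r$ gives mass at most $2^{-j}$ to the responses outside it. Assumption 1 implies $M_1\ge2$. With the convention $1/\infty=0$, put
$$Q_j=\Big(\sum_{i=1}^j\sqrt{2^{-i}M_i}\Big)^2,\qquad C_j=Q_j+\frac{M_j}K,\qquad t_j=\frac{2^jC_j}{\alpha^2}.$$
The $t_j$ are increasing, and $t_1\ge2$. Our rate is
$$\boxed{\ \Psi_K(T)=\sum_{j\ge1}\min\Big\{\frac{C_j}{\alpha},\ \alpha2^{-j}T\Big\}=\alpha\sum_{j\ge1}2^{-j}\min\{t_j,T\}.\ }\tag{1}$$

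The time $t_j$ is, up to constants, the time needed to bring the KL error down to $2^{-j}$. The term $Q_j$ is the cost of spreading labels optimally over the nucleus. The term $M_j/K$ is the cost of waiting for its rare members to appear in the pool.

### 3.2 Random-Pool Self-Play

The algorithm works on a growing nucleus. Let $j_t$ be the largest $j$ with $t_j\le t$, and let $j_t=1$ if there is none. Put $m_t=M_{j_t}$, $u_t=t+t_1$ and $\gamma_t=\kappa/(\alpha u_t)$. Define the convex polytope
$$\Pi_m=\{\pi\in\Delta([m]):\ \pi(a)/p_a\le\lambda\,\pi(b)/p_b\ \text{ for all }a,b\le m\},$$
and let $\mathrm{Proj}_m(\tilde\pi)=\arg\min_{\pi\in\Pi_m}\mathrm{KL}(\pi\|\tilde\pi)$.

**Algorithm 1** (Random-Pool Self-Play). Start from $\pi^1=\mathrm{Proj}_{M_1}(\mathrm{Unif}[M_1])$. In round $t$, with $j=j_t$:

1. Draw $I\in[j]$ with $\mathbb P(I=i)=\frac12\sqrt{2^{-i}M_i/Q_j}+\frac12\mathbf 1\{i=j\}$. Set $k=\min\{2^{I-1},K-1\}$.
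2. Draw $k$ responses from $\pi^t$. Let $a_t$ be the one with the largest index, which is the least likely under $p$. Draw one further response $b_t\sim\pi^t$ and query $(a_t,b_t)$.
3. Let $q_t(a)=\mathbb E_k\big[\pi^t([a])^k-\pi^t([a-1])^k\big]$ be the law of $a_t$, and let $\theta_t=\alpha\log(\pi^t/p)$ on $[m_t]$. Set
$$\hat\ell_t(a)=\frac{\mathbf 1\{a=a_t\}}{q_t(a)}\Big(1+\sigma\big(\theta_t(a_t)-\theta_t(b_t)\big)-y_t\Big),\qquad \tilde\pi^t\propto\pi^te^{-\gamma_t\hat\ell_t}.$$
4. Append each response $a\in(m_t,m_{t+1}]$ to the distribution $\tilde\pi^t$ with weight $2\lambda p_a$. Renormalize and apply $\mathrm{Proj}_{m_{t+1}}$ to obtain $\pi^{t+1}$.

Step 2 keeps SADPO's preference for unlikely responses. The random pool size spreads this preference over all scales of rarity. Step 3 is an importance-weighted mirror descent step driven by the DPO residual.

The algorithm uses at most $K$ samples per round and does not need to know $T$. For $K=\infty$ it is a two-agent algorithm with $\mu^t=q_t$.

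## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Minimax Regret with $K$ Candidates

**Theorem 1** (Lower bound). *There is an absolute constant $c>0$ such that, under Assumption 1, for every $K\in\{2,3,\dots,\infty\}$ and $T\ge1$,*
$$\mathrm{Reg}_K^*(T)\ge c\,\Psi_K(T).$$

**Theorem 2** (Upper bound). *Under Assumption 1, for every $K\in\{2,3,\dots,\infty\}$, $T\ge1$ and $r\in\mathcal R$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le33\kappa^2\,\Psi_K(T)+\frac{2M_1\log M_1}{\alpha}.$$
*If $T\ge M_1^2/\alpha^2$, the right side is at most $34\kappa^2\Psi_K(T)$.*

After the burn-in, the minimax regret is thus $\Psi_K(T)$ up to a factor depending only on $R_0$. In particular, two agents are then as good, up to that factor, as unrestricted queries.

### 4.2 Limits of TANPO and SADPO

Call an algorithm *proper* if each of its two queried responses is drawn from a policy $\pi_{r'}$, with $r'\in\mathcal R$ chosen from the past. The two rewards may differ, and the deployed policy may be arbitrary.

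TANPO run over $\mathcal R$ is proper. Since $V$ separates, its max-player and min-player are $\pi_{\hat r_t^1}$ and $\pi_{\hat r_t^2}$; see [SP, (5), (7) and (9)].

**Theorem 3** (Proper second agents). *Under Assumption 1, every proper algorithm satisfies $\sup_{r\in\mathcal R}\mathbb E\,\mathrm{Regret}(T)\ge c\,\Psi_2(T)$ for all $T\ge1$.*

No choice of exploration bonus or of its weight avoids this bound. The benchmark $\Psi_2$ is the rate of the best on-policy algorithm, so the theorem does not compare TANPO with plain online DPO.

For SADPO, fix any total order on $\mathcal A$, such as reference likelihood with or without length normalization. An *extreme-pair algorithm* draws $K$ responses from $\pi^t$ and queries the first and the last of them in this order. The pool size may depend on $T$ but is the same in all rounds. The training rule is arbitrary.

**Theorem 4** (Extreme pairs). *Under Assumption 1, suppose that the order splits $\mathcal A$ into three consecutive blocks, each of reference mass at least $\beta>0$. Every extreme-pair algorithm satisfies*
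$$\sup_{r\in\mathcal R}\mathbb E\,\mathrm{Regret}(T)\ge\frac{\beta^2}{72}\min\Big\{\alpha T,\ \sqrt T,\ \frac{e^{\beta K/2}}\alpha\Big\}.$$
*If every $\pi^t$ has the form $\pi_{r'}$ with $r'\in\mathcal R$, the same quantity is at least $\frac{\beta^2}{72}\min\{\alpha T,\ e^{\beta K/\lambda}/\alpha\}$.*

When $A\ge3$, one can always take $\beta=p_3$: let the middle block consist of whichever of the responses 1, 2, 3 lies between the other two. Theorem 1 limits small pools and Theorem 4 limits large ones.

### 4.3 Concrete Examples

**Corollary 1** (Zipf references). *Under Assumption 1, let $A=\infty$ and $c_1a^{-s}\le p_a\le c_2a^{-s}$, with $s>1$. Then $M_1\asymp e^{R_0/(\alpha(s-1))}$. For $T\ge M_1^2/\alpha^2$ and $n=\alpha^2T/M_1$,*
$$\mathrm{Reg}^*_K(T)\asymp\frac{M_1}\alpha\Big[\phi_s(n)+\frac{n^{1/s}}{K^{1-1/s}}\Big],\qquad 
\phi_s(n)=\begin{cases}n^{2-s},&1<s<2,\\ \log^3n,&s=2,\\ \log n,&s>2,\end{cases}$$
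*with constants depending only on $s,c_1,c_2,R_0$. If $p$, $\alpha$ and $R_0$ are fixed and $T\to\infty$, the worst-case expected regrets are as follows, uniformly in $K$.*

| Sampling scheme | Regret |
|---|---|
| Best on-policy algorithm | $\Theta(T^{1/s})$ |
| Any proper algorithm, including TANPO over $\mathcal R$ | $\Omega(T^{1/s})$ |
| Extreme pairs, policies $\pi_{r'}$ with $r'\in\mathcal R$ | $\Omega(T^{1/s}/\log^{1-1/s}T)$ |
| Extreme pairs, arbitrary policies | $\Omega(\min\{\sqrt T,\ T^{1/s}/\log^{1-1/s}T\})$ |
| Best $K$-candidate algorithm | $\Theta(\phi_s(T)+T^{1/s}/K^{1-1/s})$ |
| Best two-agent algorithm | $\Theta(\phi_s(T))$ |

A single agent therefore needs polynomially many candidates to match two agents. For $1<s<2$, a pool of order $T^{s-1}$ is necessary and sufficient. The table does not contradict the $\sqrt T$ bound of [SP], because $\mathcal R$ has infinite dimension here.

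**Finitely many responses.** If $A<\infty$, then $M_j=A$ for large $j$, and (1) gives
$$\lim_{T\to\infty}\frac{\Psi_K(T)}{\log_2T}=\frac{Q_\infty+A/K}{\alpha},\qquad Q_\infty=\lim_jQ_j.$$
Proper algorithms thus pay $\Omega(A\alpha^{-1}\log T)$ asymptotically, for every reference. If $p_a\le c_2a^{-s}$ with $s>2$, then $Q_\infty=O(\lambda^{1/(s-1)})$ independently of $A$. In that case a suitable second agent removes the dimension from the leading term.

For the uniform reference, $4A/5\le M_j\le A$. The minimax regret is then of order $A\alpha^{-1}\log(\alpha^2T/A)$ for every $K$, once $T\ge A^2/\alpha^2$. Here diversity saves only a factor depending on $R_0$.

## 5 Conclusion

With bounded tabular rewards, the value of diverse comparisons is determined by the nucleus sizes of the reference policy. For long-tailed references this value is large. TANPO over the reward class cannot collect it, and SADPO's extreme-pair rule needs a large pool to reach the tail but then neglects the middle.

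These results concern expected regret at one prompt and a reward class with no generalization across responses. The upper bound has a factor $\kappa^2$ that we have not shown to be necessary. Algorithm 1 stores the whole current nucleus, so it establishes a statistical rate and is not a method for training language models. We do not characterize the minimax regret before the burn-in.

## A Related Works

### A.1 Regret under KL Regularization

Zhao et al. (2025) prove logarithmic regret under a bounded eluder dimension. The closest work is Ji et al. (2026). For $A$ arms with numerical rewards and $T\ge A/\alpha^2$, they prove a high-probability upper bound $\tilde O(A\alpha^{-1}\log^2T)$ and a worst-case lower bound $\Omega(A\alpha^{-1}\log(\alpha^2T/A))$. Wang and Zhang (2026) give a lower bound for the uniform reference at all regularization strengths, and study the trade-off between regret and inference. Our bounds concern preference feedback. They are tight separately for each reference, allow infinitely many responses, and quantify the pool size.

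Liu (2026) shows that a square-root allocation of samples, in the style of Neyman (1934), is locally asymptotically optimal for regularized MDPs with a generative model. Our $Q_j$ comes from the same allocation principle. Our bounds hold at finite horizons and include the constraint that queries come from the deployed policy. Power-law learning curves for passive learning on Zipf data appear in Hutter (2021).

### A.2 Choosing the Compared Responses

An uncharged second agent appears in Jin et al. (2021), Xiong et al. (2023) and Ye et al. (2024). Xie et al. (2024) and Li and Yan (2025) give examples on which particular samplers fail. Foster et al. (2025) study exploration by repeated sampling and its computational cost. Han et al. (2026) study which pairs to label for DPO, and Oh et al. (2026) evaluate selection from on-policy pools empirically.

Our upper bound builds on the importance weighting of Auer et al. (2002) and the $1/t$ step size of Hazan et al. (2007). Munos et al. (2023) use a similar KL recursion for regularized preference games. The idea of querying from a flatter distribution than the one played is due to Avner et al. (2012). Our lower bound uses the van Trees inequality (Gill and Levit, 1995), whose short derivation we include.

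## B Proofs

### B.1 Proof of Theorems 1 and 3

**The hard family.** Let $h_i=2^{-i}/M_i$, so that $h_{i+1}\le h_i/2$ and $h_1\le1/4$. Define
$$w_a=\max\big\{p_a,\ e^{-1/2}\min\{\lambda p_a,h_1\}\big\}.$$
Then $1\le w_a/p_a\le\lambda e^{-1/2}$. Since $\sum_a\min\{\lambda p_a,h_1\}\le M_1h_1+\lambda\tau(M_1)\le1$, we also have $1\le\sum_aw_a\le1+e^{-1/2}$.

For $z\in[0,1/2]^{\mathcal A}$ put
$$r_z(a)=\alpha\big(\log(w_a/p_a)+z_a\big)\in[0,R_0].$$
Its optimal policy is $\pi_z(a)=w_ae^{z_a}/Z$, where $1\le Z\le1+\sqrt e<3$. Therefore
$$w_a/3\le\pi_z(a)\le2w_a,\qquad 1-\pi_z(a)\ge(1-p_a)/3\ge1/6.\tag{2}$$

Draw the $z_a$ independently from the density $f(x)=960x^2(\frac12-x)^2$ on $[0,\frac12]$. This density vanishes at both endpoints and has $\int f'^2/f=160$. Expectations in this subsection include this prior.

Let $N_a(t)$ be the expected number of rounds before $t$ whose pair contains $a$. Define
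$$e_a(t)=\mathbb E\big(\sqrt{\pi^t(a)}-\sqrt{\pi_z(a)}\big)^2,\qquad E_a(T)=\sum_{t\le T}e_a(t).$$
KL divergence dominates $\sum_a(\sqrt{\pi(a)}-\sqrt{\pi'(a)})^2$, so
$$\mathbb E\,\mathrm{Regret}(T)\ge\alpha\sum_aE_a(T).\tag{3}$$

**Lemma B.1** (Error at one response). *Every algorithm satisfies $e_a(t)\ge c_0\,w_a/(1+\alpha^2N_a(t))$, where $c_0=10^{-5}$.*

*Proof.* Represent all randomness of the algorithm, including the candidate draws, by a seed independent of $z$. Given the seed, the policies and queries are functions of the labels. The first $t-1$ labels then have a positive likelihood $L_z$ that is smooth in $z_a$.

Let $S=\partial_{z_a}\log(f(z_a)L_z)$ and $g(z)=\sqrt{\pi_z(a)}$. Integration by parts in $z_a$ and (2) give
$$\mathbb E\big[(\sqrt{\pi^t(a)}-g)S\big]=\mathbb E\,\partial_{z_a}g=\tfrac12\,\mathbb E\big[\sqrt{\pi_z(a)}\,(1-\pi_z(a))\big]\ge\tfrac1{12}\sqrt{w_a/3}.$$

The score $S$ equals $f'(z_a)/f(z_a)$ plus one martingale difference for each round. That difference is zero unless the pair contains $a$, and its conditional variance is at most $\alpha^2/4$. Hence $\mathbb ES^2\le160+\alpha^2N_a(t)/4$. Cauchy–Schwarz gives
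$$e_a(t)\ge\frac{w_a}{432\,(160+\alpha^2N_a(t)/4)},$$
which implies the claim. ∎

A single agent could obtain more samples of a rare response by deploying it more often. The next lemma shows that the resulting regret cancels the benefit.

**Lemma B.2** (Oversampling does not help). *For a $K$-candidate algorithm with $K<\infty$, let $n_a(t)=\min\{N_a(t),6Ktw_a\}$. Then*
$$E_a(T)\ge c_0\sum_{t\le T}\frac{w_a}{1+\alpha^2n_a(t)}.\tag{4}$$

*Proof.* We use induction on $T$, the case $T=0$ being trivial. If $E_a(T-1)>Tw_a$, then (4) holds because its right side is at most $Tw_a$.

Suppose instead that $E_a(T-1)\le Tw_a$. A queried response must occur in the pool, and $\pi^t(a)\le2\pi_z(a)+2(\sqrt{\pi^t(a)}-\sqrt{\pi_z(a)})^2$. By (2),
$$N_a(T)\le K\sum_{t<T}\mathbb E\,\pi^t(a)\le K\big(4Tw_a+2E_a(T-1)\big)\le6KTw_a.$$
Thus $n_a(T)=N_a(T)$, and Lemma B.1 supplies the last term of (4). ∎

**Lemma B.3** (Allocation). *Let $0<n\le2^jC_j$, and let $x_a\ge0$ satisfy $\sum_ax_a\le2n$. If $K<\infty$, suppose also that $x_a\le6Knw_a$ outside a set of at most $2M_1$ responses. Then*
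$$\varepsilon:=\sum_a\frac{w_a}{1+x_a}\ge\frac{2^{-j}}{8000}.$$

*Proof.* For every $i$ we have $\sum_a\min\{\lambda p_a,h_i\}\ge2^{-i}$. Indeed, if $\lambda p_{M_i}\ge h_i$, the first $M_i$ terms sum to $2^{-i}$. Otherwise the terms with $a\ge M_i$ sum to $\lambda\tau(M_i-1)>2^{-i}$. Since $\min\{\lambda p_a,h_1\}\le2w_a$, it follows that
$$\sum_a\min\{2w_a,h_i\}\ge2^{-i}.$$

We may assume $\varepsilon\le2^{-j}/8$. The set $B=\{a:x_a\ge1\}$ is finite, and
$$\sum_{a\notin B}w_a\le2\varepsilon,\qquad\sum_{a\in B}\frac{w_a}{x_a}\le2\varepsilon.\tag{5}$$
Removing the responses outside $B$ gives
$$\sum_{a\in B}\min\{2w_a,h_i\}\ge2^{-i}/2\qquad\text{for all }i\le j.\tag{6}$$

*To bound $Q_j$.* Since $h_{i+1}\le h_i/2$, two geometric series show that $\sum_i\min\{v/\sqrt{h_i},\sqrt{h_i}\}\le7\sqrt v$ for all $v>0$. Divide (6) by $\sqrt{h_i}$, sum over $i\le j$, and use $2^{-i}/\sqrt{h_i}=\sqrt{2^{-i}M_i}$. This gives
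$$\tfrac12\sqrt{Q_j}\le7\sum_{a\in B}\sqrt{2w_a}.$$
By Cauchy–Schwarz and (5), $(\sum_{a\in B}\sqrt{w_a})^2\le4\varepsilon n$. Hence $Q_j\le1568\,\varepsilon n$.

*To bound $M_j/K$ when $K<\infty$.* Taking $i=j$ in (6) gives $|B|\ge M_j/2$. Every non-exceptional $a\in B$ has $w_a/x_a\ge1/(6Kn)$, so (5) gives $|B|\le2M_1+12K\varepsilon n$. Using $K\ge2$ and $M_1=2Q_1\le2Q_j$, we get
$$M_j/K\le4Q_j+24\varepsilon n.$$

Together these bounds give $C_j\le8000\,\varepsilon n\le8000\,\varepsilon\,2^jC_j$. ∎

*Proof of Theorem 1.* For $K<\infty$, take $n_a(t)$ from Lemma B.2. For $K=\infty$, take $n_a(t)=N_a(t)$, so that (4) follows from Lemma B.1. In both cases $\sum_an_a(t)\le2t$.

Apply Lemma B.3 with $n=\alpha^2t$, $x_a=\alpha^2n_a(t)$, and the smallest $j$ such that $t\le t_j$. It gives
$$\sum_a\frac{w_a}{1+\alpha^2n_a(t)}\ge\frac1{16000}\sum_{j\ge1}2^{-j}\,\mathbf 1\{t\le t_j\}.$$
Sum over $t\le T$, and use $\lfloor t_j\rfloor\ge t_j/2$ together with (3) and (4). The prior-averaged regret is at least $c_0\Psi_K(T)/32000$, and so is the worst-case regret. ∎

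*Proof of Theorem 3.* A proper algorithm has $N_a(t)\le2t\lambda p_a$. At most $M_1+\lambda\tau(M_1)/h_1\le2M_1$ responses have $\lambda p_a>h_1$. Every other response has $\lambda p_a\le2w_a$, and hence $N_a(t)\le4tw_a$.

Lemma B.3 therefore applies with $K=2$, $n=\alpha^2t$ and $x_a=\alpha^2N_a(t)$. Lemma B.1 gives (4) with $n_a(t)=N_a(t)$, and the preceding summation completes the proof. ∎

### B.2 Proof of Theorem 2

Let $\rho_t$ be $\pi_r$ conditioned on $[m_t]$, so that $\rho_t\in\Pi_{m_t}$. We use the Pythagorean inequality for projections onto a convex set: $\mathrm{KL}(\rho\|\mathrm{Proj}_m\tilde\pi)\le\mathrm{KL}(\rho\|\tilde\pi)$ for every $\rho\in\Pi_m$.

We first record a tail bound. Suppose that $\pi=\pi_r$, or that $\pi\in\Pi_m$ with $m\ge M_i$. Since $\tau(M_i)\le1/(2e)<1/5$,
$$\frac{1-\pi([M_i])}{\pi([M_i])}\le\frac{\lambda\tau(M_i)}{1-\tau(M_i)}\le\tfrac54\,2^{-i},\qquad\text{so}\qquad\pi([M_i])\ge\exp\big(-\tfrac54\,2^{-i}\big).\tag{7}$$

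**Lemma B.4** (Variance of the random pool). *In every round, $\sum_{a\le m_t}\pi^t(a)/q_t(a)\le16\,C_{j_t}$.*

*Proof.* Write $j=j_t$, $\pi=\pi^t$ and $M_0=0$. Fix $i\le j$ and a response $a\in(M_{i-1},M_i]$. A pool of size $k\le2^{i-1}$ selects $a$ with probability at least
$$k\,\pi(a)\,\pi([a-1])^{k-1}\ge k\,\pi(a)/4.$$
For $i=1$ this holds because $k=1$. For $i\ge2$ it follows from (7) at level $i-1$ and $e^{-5/4}>1/4$.

If $2^{i-1}\le K-1$, the event $I=i$ gives
$$q_t(a)\ge\frac{2^i}{16}\sqrt{2^{-i}M_i/Q_j}\;\pi(a).$$
There are at most $M_i$ such responses, so they contribute at most $16\sqrt{Q_j}\sqrt{2^{-i}M_i}$. Summing over these $i$ gives at most $16Q_j$.

If $2^{i-1}>K-1$, the event $I=j$ has probability at least $1/2$ and yields $k=K-1$. Thus $q_t(a)\ge(K-1)\pi(a)/8\ge K\pi(a)/16$. All such responses together contribute at most $16M_j/K$. ∎

**Lemma B.5** (Drift of the DPO residual). *Let $\pi\in\Pi_m$, let $\rho$ be $\pi_r$ conditioned on $[m]$, and let $\theta=\alpha\log(\pi/p)$. Put*
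$$G(a,b)=\sigma(\theta(a)-\theta(b))-\sigma(r(a)-r(b)),\qquad g(a)=\sum_b\pi(b)G(a,b).$$
*Then $\langle\pi-\rho,g\rangle\ge\frac\alpha\kappa\big[\mathrm{KL}(\pi\|\rho)+\mathrm{KL}(\rho\|\pi)\big]$.*

*Proof.* Let $\delta=\theta-r$, which equals $\alpha\log(\pi/\rho)$ plus a constant. Both sigmoid arguments lie in $[-R_0,R_0]$. Hence $G(a,b)=c_{ab}(\delta(a)-\delta(b))$ for some $c_{ab}\ge1/\kappa$. Since $G$ is antisymmetric,
$$\langle\pi-\rho,g\rangle=\tfrac12\sum_{a,b}\big(\pi(a)\rho(b)-\rho(a)\pi(b)\big)\,c_{ab}\,\big(\delta(a)-\delta(b)\big).$$
The first factor in each term has the sign of $\delta(a)-\delta(b)$, so every term is nonnegative. Replacing $c_{ab}$ by $1/\kappa$ gives the lower bound $\langle\pi-\rho,\delta\rangle/\kappa$, which is the claimed expression. ∎

*Proof of Theorem 2.* Define
$$D_t=\mathbb E\,\mathrm{KL}(\rho_t\|\pi^t),\qquad\tilde D_t=\mathbb E\,\mathrm{KL}(\rho_t\|\tilde\pi^t),\qquad L_t=\mathbb E\,\mathrm{KL}(\pi^t\|\rho_t).$$

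**To bound one update.** We have $\hat\ell_t\ge0$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log v\le v-1$ give
$$\mathrm{KL}(\rho_t\|\tilde\pi^t)-\mathrm{KL}(\rho_t\|\pi^t)\le-\gamma_t\langle\pi^t-\rho_t,\hat\ell_t\rangle+\tfrac12\gamma_t^2\langle\pi^t,\hat\ell_t^2\rangle.$$

Given the past, $b_t$ is independent of $a_t$. Thus $\hat\ell_t$ has conditional mean $1+g$, with $g$ as in Lemma B.5, and the constant cancels against $\pi^t-\rho_t$. By Lemma B.4, the conditional mean of $\langle\pi^t,\hat\ell_t^2\rangle$ is at most $64C_{j_t}$. Lemma B.5 now gives
$$\tilde D_t\le D_t-\frac{D_t+L_t}{u_t}+\frac{32\kappa^2C_{j_t}}{\alpha^2u_t^2}.$$
Multiply by $u_t$, and use $C_{j_t}/\alpha^2=2^{-j_t}t_{j_t}\le2^{-j_t}u_t$, to obtain
$$L_t\le u_{t-1}D_t-u_t\tilde D_t+32\kappa^2\,2^{-j_t}.\tag{8}$$

**To bound the cost of growing the nucleus.** Step 4 appends a total weight $v\le2\cdot2^{-j_t}$. Let $\bar\pi$ be the renormalized distribution.

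On the appended responses, $\rho_{t+1}(a)\le\lambda p_a/(1-\tau(m_{t+1}))\le2\lambda p_a$. On the old responses, $\rho_{t+1}=x\rho_t$ for some $x\in(0,1]$. Therefore
$$\mathrm{KL}(\rho_{t+1}\|\bar\pi)\le\log(1+v)+x\big[\mathrm{KL}(\rho_t\|\tilde\pi^t)+\log x\big]\le v+\mathrm{KL}(\rho_t\|\tilde\pi^t).$$
After projection,
$$D_{t+1}-\tilde D_t\le2\cdot2^{-j_t}\,\mathbf 1\{j_{t+1}>j_t\}.$$

Each level $j$ is left at most once. If this happens after round $t<T$, then $t<t_{j+1}\le t+1$. Hence $u_t\le2t+1\le3\min\{t_{j+1},T\}$, and (1) gives
$$\alpha\sum_{t<T}u_t(D_{t+1}-\tilde D_t)\le12\,\Psi_K(T).\tag{9}$$

**Combining the bounds.** The condition $j_t<j$ implies $t<t_j$. Therefore
$$\alpha\sum_{t\le T}2^{-j_t}=\alpha\sum_{t\le T}\sum_{j>j_t}2^{-j}\le\Psi_K(T).\tag{10}$$
By (7),
$$\mathrm{KL}(\pi^t\|\pi_r)=\mathrm{KL}(\pi^t\|\rho_t)-\log\pi_r([m_t])\le\mathrm{KL}(\pi^t\|\rho_t)+\tfrac54\,2^{-j_t}.$$
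The initialization gives $D_1\le\log M_1$, and $u_0=t_1\le2M_1/\alpha^2$. Summing (8) and using (9) and (10), we find
$$\mathbb E\,\mathrm{Regret}(T)\le\big(32\kappa^2+12+\tfrac54\big)\Psi_K(T)+\frac{2M_1\log M_1}\alpha.$$
The first claim follows because $\kappa^2\ge16$.

If $T\ge M_1^2/\alpha^2$, every $j\le\log_2(2M_1)$ contributes at least $M_1/(2\alpha)$ to (1). There are at least $\log M_1$ such indices, so the additive term is at most $4\Psi_K(T)$. This proves the second claim. ∎

### B.3 Proof of Theorem 4

Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be the blocks in order, and let $R$ be the algorithm's worst-case expected regret. We may assume that $R$ is finite. We compare the rewards
$$r_0=0,\qquad r_1=\alpha\delta\,\mathbf 1_{\mathcal A_2},\qquad 0<\delta\le1.$$
Both belong to $\mathcal R$, and $\pi_{r_0}=p$. Let $H$ be the expected number of rounds, under $r_0$, whose pair meets $\mathcal A_2$.

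**The middle block is rarely queried.** The pair misses $\mathcal A_2$ whenever the pool meets both outer blocks. If $\pi^t$ gives each outer block mass at least $\beta/2$, the pair therefore meets $\mathcal A_2$ with probability at most $2e^{-\beta K/2}$. Otherwise Pinsker's inequality gives $\mathrm{KL}(\pi^t\|p)\ge\beta^2/2$. Hence
$$H\le2Te^{-\beta K/2}+\frac{2R}{\alpha\beta^2}.\tag{11}$$
If every $\pi^t$ has the form $\pi_{r'}$, then $\pi^t\ge p/\lambda$, and we have the bound $H\le2Te^{-\beta K/\lambda}$.

**The two rewards are hard to distinguish.** Only pairs that meet $\mathcal A_2$ can have different label laws under the two rewards. Moreover,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\sigma(x))\big)=\log\cosh(x/2)\le x^2/8.$$
By the chain rule, the laws of the whole interaction have divergence at most $\alpha^2\delta^2H/8$. Choose $\delta^2=\min\{1,4/(\alpha^2H)\}$, with $\delta=1$ if $H=0$. The total variation distance between the two laws is then at most $1/2$.

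**Their optimal policies differ.** Let $x=p(\mathcal A_2)\in[\beta,1-2\beta]$. Since $\beta\le1/3$,
$$\Delta:=\pi_{r_1}(\mathcal A_2)-x=\frac{x(1-x)(e^\delta-1)}{1+x(e^\delta-1)}\ge x(1-x)(1-e^{-\delta})\ge\frac{\beta\delta}3.$$

In each round, view the comparison of $\pi^t(\mathcal A_2)$ with $x+\Delta/2$ as a test between the two rewards. Its two error probabilities sum to at least $1/2$. By Pinsker's inequality, an error costs at least $\alpha\Delta^2/2$ in that round. Thus $2R\ge\alpha T\Delta^2/4$, and
$$R\ge\frac{\beta^2}{72}\min\Big\{\alpha T,\ \frac{4T}{\alpha H}\Big\}.\tag{12}$$

By (11), $4T/(\alpha H)\ge\min\{e^{\beta K/2}/\alpha,\ \beta^2T/R\}$. So either $R\ge\frac{\beta^2}{72}\min\{\alpha T,e^{\beta K/2}/\alpha\}$ or $R^2\ge\beta^4T/72$. This proves the first claim. Substituting $H\le2Te^{-\beta K/\lambda}$ into (12) proves the second. ∎

### B.4 Proof of Corollary 1

We have $\tau(m)\asymp m^{1-s}$ for $m\ge1$. Hence $M_j\asymp(\lambda2^j)^{1/(s-1)}\asymp M_12^{j/(s-1)}$, and
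$$\frac{Q_j}{M_1}\asymp\begin{cases}2^{j(2-s)/(s-1)},&1<s<2,\\ j^2,&s=2,\\ 1,&s>2.\end{cases}$$
Using $\min\{x+y,v\}\asymp\min\{x,v\}+\min\{y,v\}$ in (1),
$$\frac{\alpha\Psi_K(T)}{M_1}\asymp\sum_{j\ge1}\min\Big\{\frac{Q_j}{M_1},\,2^{-j}n\Big\}+\sum_{j\ge1}\min\Big\{\frac{2^{j/(s-1)}}K,\,2^{-j}n\Big\}.$$

Here $n\ge M_1\ge2$. Split each sum at the index where its two arguments cross. The first sum is of order $\phi_s(n)$. The second crosses at $2^{js/(s-1)}\asymp Kn$ and is of order $n^{1/s}K^{1/s-1}$; it vanishes for $K=\infty$. Theorems 1 and 2 now give the displayed formula and the three $\Theta$ rows of the table. Theorem 3 gives the row for proper algorithms.

For extreme pairs, take $\beta=p_3$. If $K\le(2/\beta)\log T$, Theorem 1 gives $\Omega(T^{1/s}/\log^{1-1/s}T)$. If $K$ is larger, Theorem 4 gives $\Omega(\sqrt T)$.

For policies of the form $\pi_{r'}$, use the threshold $(\lambda/\beta)\log T$ instead. Below it, Theorem 1 gives the same bound as before. Above it, the second part of Theorem 4 gives $\Omega(T)$. ∎
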